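\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,a4wide,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gm}{G^{\mathrm{mut}}_k}
\newcommand{\Gs}{G^{\mathrm{sym}}_k}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{Mutual Nearest Neighbor Graphs in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large $k$ must be for the mutual $k$-nearest neighbor graph of $n$ random points to have a giant component, to be connected, and to identify clusters. The classical answer for connectivity, in fixed dimension, is $k\asymp\log n$. We show that in high dimension a power of $n$ is required, and we determine that power. For independent sub-Gaussian coordinates with kurtosis $\kappa$ and effective dimension $\gg\log n$, almost all vertices are isolated below $k=n^{(\kappa-1)/(\kappa+3)}$ and almost all lie in one component above it. Connectivity occurs at $k=n^{4\sqrt{\kappa-1}/(\kappa+3)}$ if $\kappa<5$, and fails even for $k=0.99n$ if $\kappa>5$. For Gaussian data the two thresholds are $n^{1/3}$ and $n^{2\sqrt2/3}$. We find the separation at which some choice of $k$ identifies two clusters, and prove that the symmetric graph needs strictly less. For standard Gaussian data we also obtain both thresholds when the dimension $d$ is of order $\log n$, together with the size of the giant component inside the critical window. Polylogarithmic $k$ stops producing a giant component at $d\sim2\log n/\log\log n$.
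\end{abstract}

\section{Introduction}

Graph-based methods for clustering and semi-supervised learning begin by joining each data point to its $k$ nearest neighbors. This relation is not symmetric. The \emph{symmetric} graph keeps a pair when one of the two points selects the other, and the \emph{mutual} graph keeps it when both do. The mutual graph tends to separate regions of different density, and its degrees never exceed $k$. For the latter reason it has been recommended for high-dimensional data, where the symmetric graph has hubs \cite{Ozaki}.

The difficulty is to choose $k$. Von Luxburg's tutorial \cite[Sec.~8.1]{Lux} offers $k\asymp\log n$ as a guideline for the symmetric graph, and leaves the choice of $k$ for the mutual graph open. The existing theory treats a fixed dimension. Brito, Ch\'avez, Quiroz and Yukich \cite{Brito} prove that $k\ge C\log n$ connects the mutual graph when the density is bounded above and below on a regular compact set. Maier, Hein and von Luxburg \cite{Maier} study cluster identification and obtain similar guarantees for the two graphs, with an advantage for the mutual one when only the most significant cluster is sought. The constants in these results depend on the dimension $d$.

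We determine the thresholds for $k$ when $d$ grows with $n$. We first consider points with independent coordinates and effective dimension much larger than $\log n$, which covers Gaussian data with a general covariance matrix. We find the exact powers of $n$ at which a giant component appears, at which the graph becomes connected, and at which two clusters merge. The distribution enters only through its kurtosis. The comparison between the two graphs differs from the one in fixed dimension: there is a range of separations in which the symmetric graph identifies the clusters and the mutual graph fails for every $k$.

We then follow the transition towards low dimension for standard Gaussian data. We give a closed formula for the giant component threshold, valid down to $d=\log n/\log\log n$, where it is at most polylogarithmic. When $d\asymp\log n$ we also find the connectivity exponent, and show that it is the exponent at which isolated vertices disappear.

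The closest earlier results in high dimension concern a bounded number of neighbors. Schilling \cite{Schilling} computed mutual neighbor probabilities. If $n\to\infty$ first and $d\to\infty$ afterwards, half of the points belong to a pair of mutual first neighbors. Newman, Rinott and Tversky \cite{NRT} showed that in the opposite order of limits most points are nobody's nearest neighbor. They and Radovanovi\'c, Nanopoulos and Ivanovi\'c \cite{Rad} trace this to the contribution of the norms to the distances, and our decomposition \eqref{eq:dist} is that observation at a different scale. For Gaussian data with $d\asymp\log n$, Chen \cite{Chen} recently showed that a nearest neighbor has an atypically small norm, so that mutual first neighbors become rare. To our knowledge, neither the giant component threshold nor the connectivity threshold of the mutual graph was known in growing dimension.

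\subsection{Notation}
Limits are taken as $n\to\infty$, and $d$ and $k\in\{1,\dots,n-1\}$ depend on $n$. An event holds with high probability (w.h.p.) if its probability tends to one. We write $f\lesssim g$ if $f\le Cg$ for a constant $C$, and $f\asymp g$ if also $g\lesssim f$. The constant $c>0$ may change from line to line. We write $x\wedge y$ and $x\vee y$ for the minimum and the maximum, and $\Phi$ for the standard normal distribution function.

\section{Mutual nearest neighbor graphs}

Consider $n$ independent random points of $\R^d$. They will always have densities, so ties between distances have probability zero.

\begin{defn}
We write $i\to j$ if fewer than $k$ of the remaining $n-2$ points are closer to point $i$ than point $j$ is. The mutual graph $\Gm$ joins $i$ and $j$ if $i\to j$ and $j\to i$. The symmetric graph $\Gs$ joins them if $i\to j$ or $j\to i$.
\end{defn}

Both graphs increase with $k$. Our first model is the following.

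\medskip\noindent\textbf{Assumption (H).} Let $\xi$ be a fixed real random variable with a density, with $\E\xi=0$, $\E\xi^2=1$ and $\E e^{c_0\xi^2}<\infty$ for some $c_0>0$. The points $X_1,\dots,X_n$ are independent copies of $X=(\sigma_1\xi_1,\dots,\sigma_d\xi_d)$, where the $\xi_j$ are independent copies of $\xi$. The scales $\sigma_j>0$ may depend on $n$, and they satisfy
\[
\max_j\sigma_j=1,\qquad d_*:=\sum_j\sigma_j^4,\qquad d_*/\log n\to\infty .
\]

The graphs are invariant under isometries and dilations. Thus (H) covers every Gaussian distribution whose covariance satisfies $\tr\Sigma^2/\|\Sigma\|_{op}^2\gg\log n$. We put
\[
\kappa=\E\xi^4>1,\qquad b=\sqrt{\kappa-1},\qquad L=\sqrt{2d_*\log n}.
\]

\subsection{The mass of a neighborhood}
For i.i.d.\ points, let $U_{ij}$ be the probability mass of the ball with center $X_i$ and radius $\|X_i-X_j\|$.

\begin{lemma}\label{lem:mass}
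With high probability the following holds for all $i\ne j$. If $nU_{ij}\ge k\log^2n$, then $i\not\to j$. If $k\ge\log^2n$ and $nU_{ij}\le k/2$, then $i\to j$.
\end{lemma}

A mutual edge therefore needs both $U_{ij}$ and $U_{ji}$ to be at most about $k/n$. In fixed dimension the two masses are comparable for typical neighbors. In high dimension their ratio can be a power of $n$.

\section{Main results}

We start with a single cluster. Define
\[
\alpha_g=\frac{\kappa-1}{\kappa+3},\qquad\alpha_c=\frac{4\sqrt{\kappa-1}}{\kappa+3}.
\]

\begin{theorem}\label{thm:one}
Assume (H) and let $k=n^{\alpha+o(1)}$ with $0\le\alpha<1$. The following statements hold with high probability.
\begin{enumerate}
\item[(i)] $\Gm$ has $n^{\frac{8+2(\kappa+3)\alpha}{\kappa+7}+o(1)}$ edges.
\item[(ii)] If $\alpha<\alpha_g$, it has $n-o(n)$ isolated vertices. If $\alpha>\alpha_g$, it has a component with $n-o(n)$ vertices.
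\item[(iii)] Let $\kappa\le5$. If $\alpha<\alpha_c$, it has an isolated vertex. If $\alpha>\alpha_c$, it is connected.
\end{enumerate}
If $\kappa>5$, then for each fixed $\eps_0>0$ and any $k\le(1-\eps_0)n$, the graph $\Gm$ has an isolated vertex with high probability.
\end{theorem}

Up to factors $n^{o(1)}$, this gives the following values.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $\kappa$ & mutual first neighbor pairs & giant component & connectivity\\
\midrule
Gaussian & $3$ & $n^{4/5}$ & $k=n^{1/3}$ & $k=n^{2\sqrt2/3}$\\
Uniform on a cube & $9/5$ & $n^{10/11}$ & $k=n^{1/6}$ & $k=n^{\sqrt5/3}$\\
\bottomrule
\end{tabular}
\end{center}

The polynomial thresholds are caused by the fluctuations of the norms, and they disappear when the norms are removed.

\begin{proposition}\label{prop:cos}
Assume (H) and let $k=n^{\alpha+o(1)}$ with $0<\alpha<1$. The mutual graph of the points $X_i/\|X_i\|$ is connected with high probability.
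\end{proposition}

Next we consider two clusters. We observe $X_i$ for $i\le n/2$ and $X_i+\mu$ for $i>n/2$, where $\mu$ is deterministic and $\|\mu\|^2=(\delta+o(1))L$ for a fixed $\delta>0$. As in \cite{Maier}, we say that a graph \emph{identifies} the clusters if its connected components are exactly these two groups. For $k=n^{\alpha+o(1)}$ we write
\[
\tau=\sqrt{(\kappa+3)(1-\alpha)} .
\]

\begin{theorem}\label{thm:two}
Assume (H) and $\kappa<5$, and let $\delta^*=\sqrt{\kappa+7}+\sqrt{\kappa-1}-2$. In (i) and (iii), let $k=n^{\alpha+o(1)}$ with $0<\alpha<1$.
\begin{enumerate}
\item[(i)] If $\sqrt{\kappa+7}-\delta<\tau<2-b$, then w.h.p.\ $\Gm$ identifies the clusters. If one of these inequalities is strictly reversed, then w.h.p.\ it does not. In particular, some $k$ succeeds when $\delta>\delta^*$.
\item[(ii)] If $\delta<\delta^*$, then w.h.p.\ there is no $k$ for which $\Gm$ identifies the clusters.
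\item[(iii)] If $\tau>\sqrt{2(\kappa+3)}-\delta$, then w.h.p.\ $\Gs$ identifies the clusters. In particular, some $k$ succeeds when $\delta>(\sqrt2-1)\sqrt{\kappa+3}$.
\end{enumerate}
\end{theorem}

The quantities $\delta^*$ and $(\sqrt2-1)\sqrt{\kappa+3}$ agree at $\kappa=1$, and the first grows faster with $\kappa$. Hence the symmetric graph needs strictly less separation. For Gaussian data the two values are about $2.58$ and $1.01$.

Finally we lower the dimension. The precise statements are Theorems \ref{thm:giant} and \ref{thm:conn} and Corollary \ref{cor:polylog}.

\begin{theorem}[Informal version]
For standard Gaussian points with $\log n/d\to R\in(0,\infty)$, the giant component and connectivity appear at explicit positive powers of $n$ that depend on $R$. Inside its critical window the giant component has a Gaussian profile. Polylogarithmic $k$ stops producing a giant component at $d\sim2\log n/\log\log n$.
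\end{theorem}

\section{Norms, inner products and moderate deviations}\label{sec:mdp}

In this section we assume (H). Define
\[
a(x)=\frac{\|x\|^2-\E\|X\|^2}{bL},\qquad g(x,y)=\frac{\langle x,y\rangle}{L},
\]
and write $a_i=a(X_i)$ and $g_{ij}=g(X_i,X_j)$. These are always computed from the unshifted points. Let $\delta_{ij}=\delta$ if $i$ and $j$ are in different clusters, and $\delta_{ij}=0$ otherwise. The score of $j$ as seen from $i$ is
\[
S_{ij}=ba_j-2g_{ij}+\delta_{ij}.
\]

Put $T=(d_*/\log n)^{1/4}\to\infty$ and $\eta=1/T+\E[\xi^2\one_{|\xi|>T}]\to0$. For $x\in\R^d$ write $\tilde x_j=x_j/\sigma_j$, and let $\omega_j=\sigma_j^4/d_*$. We call a finite set \emph{regular} if each of its points $x$ satisfies
\[
\Big|\sum_j\omega_j\tilde x_j\Big|\le\eta,\qquad
\Big|\sum_j\omega_j\tilde x_j^2-1\Big|\le\eta,\qquad
\sum_j\omega_j\tilde x_j^2\one_{|\tilde x_j|>T}\le\eta,
\]
and any two distinct points $x,y$ of it satisfy $|\sum_j\omega_j\tilde x_j\tilde y_j|\le\eta$. A point $x$ is regular if $\{x\}$ is.

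\begin{lemma}\label{lem:reg}
Outside an event whose probability is smaller than any fixed negative power of $n$, the set $\{X_1,\dots,X_n\}$ is regular and, uniformly in $i\ne j$, the squared distance between the observed points $i$ and $j$ equals
\begin{equation}\label{eq:dist}
2\E\|X\|^2+L\big(ba_i+S_{ij}+o(1)\big).
\end{equation}
For a single cluster the error term is zero.
\end{lemma}

\begin{lemma}\label{lem:mdp}
Fix $r\ge0$. For a regular set $\{x^1,\dots,x^r\}$ of $r$ points, let $W=(a(X),g(x^1,X),\dots,g(x^r,X))$. For each $\lambda\in\R^{r+1}$ and each closed convex set $\mathcal C\subset\R^{r+1}$ with nonempty interior,
\[
\E\, n^{\langle\lambda,W\rangle}=n^{\|\lambda\|^2/4+o(1)},\qquad
\P(W\in\mathcal C)=n^{-\min_{z\in\mathcal C}\|z\|^2+o(1)},
\]
uniformly over regular sets.
\end{lemma}

\subsection{From ranks to thresholds}
Lemma \ref{lem:mdp} allows us to replace the ranks by a threshold on the scores.

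\begin{lemma}\label{lem:rank}
Let $k=n^{\alpha+o(1)}$ with $0\le\alpha<1$, and fix $\eps>0$. With one or two clusters, w.h.p.\ the following holds for all $i\ne j$.
\begin{enumerate}
\item[(a)] If $S_{ij}\ge-\tau+\eps$, then $i\not\to j$.
\item[(b)] If $\alpha>0$ and $S_{ij}\le-\tau-\eps$, then $i\to j$.
\end{enumerate}
For one cluster and any $k\le(1-\eps_0)n$, statement (a) holds with $\tau$ replaced by $0$.
\end{lemma}

Up to an arbitrarily small slack, mutual edges are thus the pairs with $b(a_i\vee a_j)-2g_{ij}+\delta_{ij}\le-\tau$. A vertex usually has $\max_jg_{ij}\approx1$. A typical vertex has $a_i\approx0$, and the vertex of largest norm has $a_i\approx1$. This explains the critical values $\tau=2$ and $\tau=2-b$, which correspond to $\alpha_g$ and $\alpha_c$.

\subsection{Paths and extreme pairs}
The next lemma provides the paths, for both graphs.

\begin{lemma}\label{lem:path}
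Fix $a_0\ge0$ and $g_0>0$ with $a_0^2+g_0^2<1$. With high probability, any two vertices of the same cluster are joined by a path in that cluster with at least one interior vertex, such that $a_l\le-a_0$ at every interior vertex $l$ and $g_{ll'}\ge g_0$ for all consecutive vertices $l,l'$.
\end{lemma}

The number of edges, and the first edges between clusters, are governed by pairs in which both norms are small.

\begin{lemma}\label{lem:pairs}
Fix $t>0$, and call a pair $t$-close if $b(a_i\vee a_j)-2g_{ij}\le-t$.
\begin{enumerate}
\item[(a)] The expected number of $t$-close pairs is at most $n^{2-2t^2/(\kappa+7)+o(1)}$.
\item[(b)] Let $t^2<\kappa+7$. There is a set $\mathcal P$ of $t$-close pairs $i\le n/2<j$, with $X_i$ and $X_j$ each regular, such that $\E|\mathcal P|=n^{2-2t^2/(\kappa+7)+o(1)}$ and $|\mathcal P|/\E|\mathcal P|\to1$ in probability. Whether $(i,j)\in\mathcal P$ depends only on $(X_i,X_j)$.
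\end{enumerate}
\end{lemma}

\section{Gaussian samples in logarithmic dimension}\label{sec:gauss}

In this section the $X_i$ are independent with law $N(0,I_d/d)$, so their norms are typically close to one. We condition on the norms. The directions are then independent and uniform, and neighborhoods become spherical caps whose size depends on the norms. This description is used in \cite{Araya} for the degrees of threshold graphs on the ball.

Given a unit vector $e$, we describe $y\in\R^d$ by $m=\langle y,e\rangle$ and $s=\|y-me\|$. Define
\[
H(m,s)=\frac{m^2+s^2-1}{2}-\log s,\qquad h(v)=H(0,v),
\]
and, for $u\ge0$ and $D>0$,
\[
J(u,D)=\min\{H(m,s):s>0,\ (u-m)^2+s^2\le D\}.
\]
If $D\ge1+u^2$ then $J(u,D)=0$. Otherwise let $w\in(0,1)$ solve $w+u^2w^2=D$. The problem is convex, and a Lagrange multiplier $t=(1-w)/(2w)$ shows that the minimizer is $(m,s)=(u(1-w),\sqrt w)$ and that
\begin{equation}\label{eq:J}
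J(u,D)=\frac{u^2(1-w)^2+w-1-\log w}{2}
=\max_{t\ge0}\Big\{\frac{\log(1+2t)}2+\frac{tu^2}{1+2t}-tD\Big\}.
\end{equation}
The last expression is valid for all $D>0$. So $J$ is continuous, nondecreasing in $u$, and strictly decreasing in $D$ where it is positive. It is the rate function of a mismatched Gaussian codebook; see \cite[Sec.~3.1]{KZ}.

Let $F(u,D)$ be the mass of a ball of squared radius $D$ whose center has norm $u$.

\begin{lemma}\label{lem:F}
We have $F(u,D)\le e^{-dJ(u,D)}$. For each $K\ge1$ there is $C_K$ such that, for large $d$ and all $0\le u\le K$, $|m|\le K$ and $d^{-K}\le s\le K$,
\[
F\big(u,(u-m)^2+s^2\big)\ge d^{-C_K}e^{-dH(m,s)} .
\]
\end{lemma}

\subsection{The giant component}
Define
\[
\rho=\sqrt{1-n^{-2/d}},\qquad w=\frac{\sqrt{9-8\rho}-1}{2},
\]
\[
A=\frac d2\Big(\log\frac{w}{1-\rho^2}+w(1-w)\Big),\qquad B=\sqrt{\frac d2}\;w(1-w).
\]
Here $\rho$ is approximately the largest cosine between a given point and the rest of the sample. Two points of norm $u$ with cosine $\rho$ become mutual neighbors when $\log k$ is about
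\[
A(u):=\log n-dJ\big(u,2u^2(1-\rho)\big).
\]
Since $w+w^2=2(1-\rho)$, formula \eqref{eq:J} gives $A(1)=A$. We denote by $w_u$ the positive root of $w_u+u^2w_u^2=2u^2(1-\rho)$.

\begin{lemma}\label{lem:A}
Let $\log n/\log\log n\le d\le\log^2n$.
\begin{enumerate}
\item[(a)] We have $A\asymp d\rho^2(1-\rho^2)$ and $B=o(A)$. If $d\ll\log n$ then $A\sim dn^{-2/d}/8$. If $d\gg\log n$ then $A\sim\frac13\log n$.
\item[(b)] Let $u^2=1+\zeta\sqrt{2/d}$. Uniformly for bounded $\zeta$ and large $n$, we have $0<1-w_u\le\rho$ and $A(u)=A+(\zeta+o(1))B+O(1)$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:giant}
There is an absolute constant $C$ with the following property. Let $\log n/\log\log n\le d\le\log^2n$, and fix $z\in\R$ and $\eps>0$.
\begin{enumerate}
\item[(i)] If $\log k\ge A+zB+C\log\log n$, then w.h.p.\ $\Gm$ has a component with at least $(\Phi(z)-\eps)n$ vertices.
\item[(ii)] If $\log k\le A+zB-C\log\log n$, then w.h.p.\ $\Gm$ has at least $(1-\Phi(z)-\eps)n$ isolated vertices.
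\end{enumerate}
\end{theorem}

\begin{remark}
If $\log n\lesssim d\le\log^2n$, then $B\asymp\sqrt{\log n}$ and the term $C\log\log n$ is negligible. At $\log k=A+zB$, the largest component then holds a fraction $\Phi(z)+o(1)$ of the vertices, and all but $o(n)$ of the others are isolated. For $d/\log n=1$, $10$ and $100$, the exponent $A/\log n$ is about $0.014$, $0.17$ and $0.28$.
\end{remark}

\begin{corollary}\label{cor:polylog}
If $d\ge(2+\eps)\log n/\log\log n$ and $k=(\log n)^{O(1)}$, then w.h.p.\ $\Gm$ has $n-o(n)$ isolated vertices. If $\log n/\log\log n\le d\le2\log n/\log\log n$ and $k\ge(\log n)^{C+1}$, then w.h.p.\ it has a component with $n-o(n)$ vertices.
\end{corollary}

\subsection{Connectivity}
For $R>0$ define
\[
M(u)=\max_{H(m,s)\le R}J\Big(u\wedge\sqrt{m^2+s^2},\ (u-m)^2+s^2\Big),\qquad
\alpha_c(R)=1-\frac1R\min_{h(u)\le R}M(u).
\]

\begin{theorem}\label{thm:conn}
Let $\log n/d\to R\in(0,\infty)$ and $k=n^{\alpha+o(1)}$. If $\alpha<\alpha_c(R)$, then w.h.p.\ $\Gm$ has an isolated vertex. If $\alpha>\alpha_c(R)$, then w.h.p.\ $\Gm$ is connected.
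\end{theorem}

In this regime the norms fill an interval, and a neighbor of a point with an extreme norm may itself have an atypical norm. The proof shows that every point has a path to the shell of radius one.

\section{Conclusions and future work}

We have determined how $k$ must scale for the mutual neighbor graph to have a giant component and to be connected, for independent sub-Gaussian coordinates when $d_*\gg\log n$ and for standard Gaussian data when $d\asymp\log n$. In both models the choice $k\asymp\log n$ leaves almost every vertex isolated. Under (H), normalizing the centered points brings both exponents down to zero.

Our results do not cover non-Gaussian coordinates when $d\asymp\log n$, where the norm no longer determines the mass of a ball. Heavy-tailed coordinates, the critical window for connectivity, and connectivity for $1\ll d\ll\log n$ also remain open.

\appendix

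\section{Useful results}

\subsection{Concentration and large deviations}
We use three standard facts.

\emph{Chernoff bounds} \cite[Sec.~2.3]{Ver}. If $N$ is a sum of independent Bernoulli variables, then $\P(N\le\E N/2)\le e^{-\E N/8}$, and $\P(N\ge k)\le e^{-k/6}$ for $k\ge2\E N$.

\emph{Hoeffding and Bernstein inequalities} \cite[Thms.~2.6.3 and 2.8.2]{Ver}. Let the $Z_j$ be independent and centered, and let $\omega\in\R^d$. If their sub-Gaussian norms are bounded by a constant, then $\P(|\sum\omega_jZ_j|\ge t)\le2\exp(-ct^2/\|\omega\|_2^2)$. If their sub-exponential norms are bounded by a constant, the same probability is at most $2\exp(-c\min\{t^2/\|\omega\|_2^2,\,t/\|\omega\|_\infty\})$.

\emph{G\"artner--Ellis theorem} \cite[Thm.~2.3.6]{DZ}. Let $W_n$ be random vectors of a fixed dimension. Suppose that $\log\E n^{\langle\lambda,W_n\rangle}/\log n$ converges for every $\lambda$ to a finite differentiable function $\Lambda(\lambda)$. Then $W_n$ satisfies the large deviation principle with speed $\log n$, and the rate function is the Legendre transform of $\Lambda$.

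\subsection{Spherical caps}
Let $d\ge3$. The inner product of a fixed unit vector with a uniform one has density $c_d(1-t^2)^{(d-3)/2}$, where $c_d\asymp\sqrt d$. Inserting the factor $t/\rho\ge1$ and integrating gives
\begin{equation}\label{eq:cap}
\P(\text{inner product}\ge\rho)\lesssim\frac{(1-\rho^2)^{(d-1)/2}}{\rho\sqrt d}.
\end{equation}
By the Funk--Hecke formula \cite[Ch.~2]{AH}, a bounded Markov kernel on the sphere that depends only on the inner product acts on the spherical harmonics of degree $\ell$ as multiplication by $\E P_\ell(t)$. Here $t$ is the inner product after one step, and $P_\ell$ is the Gegenbauer polynomial with $P_\ell(1)=1$. Laplace's formula \cite[Ch.~2]{AH} states that $P_\ell(t)=\E(t+\mathrm i\sqrt{1-t^2}\,V)^\ell$, where $V$ is a coordinate of a uniform unit vector of $\R^{d-1}$. Hence $P_1(t)=t$ and
\begin{equation}\label{eq:gegen}
|P_\ell(t)|\le t^2+\frac{1-t^2}{d-1}\le1-\frac{1-t}{2}\qquad(\ell\ge2,\ 0\le t\le1).
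\end{equation}

Finer expansion results for spherical geometric graphs are proved in \cite{LMSY}. We need a bound that is uniform in the dimension and in the angle, and we prove it directly.

\begin{lemma}\label{lem:sphere}
Let $d\ge3$ and $0<\rho_0<1$. Let $p$ be the probability that the inner product of two independent uniform unit vectors lies in $[\rho_0,(1+\rho_0)/2]$. Fix unit vectors $x,y$, and draw $N$ independent uniform unit vectors. With probability at least
\[
1-2\exp\big(-c(1-\rho_0)^2Np/\log(e/p)\big),
\]
there is a path from $x$ to $y$ through these points in which consecutive inner products are at least $\rho_0$. The constant $c$ is absolute.
\end{lemma}

\begin{proof}
Let $K(x',y')=p^{-1}\one\{\rho_0\le\langle x',y'\rangle\le(1+\rho_0)/2\}$ and $\gamma=(1-\rho_0)/4$. Norms of functions are taken in $L^2$ of the uniform probability measure. The kernel $K$ is Markov, and $\|K(x',\cdot)\|^2=1/p$. By \eqref{eq:gegen}, its operator norm on functions of mean zero is at most $1-\gamma$.

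Put $m=\lceil100/(\gamma p)\rceil$ and $r=\lceil\gamma^{-1}\log(100/p)\rceil\le m$. Let $f_0=K(x,\cdot)$ and
\[
f_{t+1}=\frac1m\sum_zf_t(z)K(z,\cdot),
\]
where $z$ runs over a fresh batch of $m$ points. If $f_t(y')>0$, then there is a path of the required kind from $x$ to $y'$.

Let $\bar f_t$ be the integral of $f_t$, so that $\E\bar f_t=1$. Put $v_t=\E\|f_t-\bar f_t\|^2$ and $e_t=\E\bar f_t^2$. Given $f_t$, the function $f_{t+1}-Kf_t$ is centered, and its expected squared norm is at most $\|f_t\|^2/(mp)\le\gamma\|f_t\|^2/100$. Therefore
\[
v_{t+1}\le(1-\gamma)^2v_t+\frac{\gamma}{100}(v_t+e_t)\le(1-\gamma)v_t+\frac{\gamma e_t}{100},
\qquad e_{t+1}=e_t+\frac{v_t}{m}.
\]
Since $v_0\le1/p$ and $e_0=1$, induction gives, for $t\le r$,
\[
v_t\le\frac{(1-\gamma)^t}{p}+0.02,\qquad e_t\le1+\frac1{mp\gamma}+\frac{0.02\,t}{m}\le1.03 .
\]
Thus $\E\|f_r-1\|^2=v_r+e_r-1\le0.06$, and the expected measure of $\{f_r=0\}$ is at most $0.06$.

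Repeat the construction from $y$, and draw one more point. It is joined to both $x$ and $y$ with probability at least $0.88$. One such attempt uses $2rm+1\lesssim\log(e/p)/(\gamma^2p)$ points. We make $\lfloor N/(2rm+1)\rfloor$ independent attempts.
\end{proof}

\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:mass}]
Given $X_i$ and $X_j$, the number of closer points is binomial with parameters $n-2$ and $U_{ij}$. By the Chernoff bounds each conclusion fails with probability at most $e^{-c\log^2n}$. Take a union bound over pairs.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reg}]
The weights satisfy $\sum\omega_j=1$ and $\|\omega\|_2^2\le\|\omega\|_\infty=1/d_*$. By Bernstein's inequality, each sum in the definition of regularity deviates from its mean by more than $1/T$ with probability at most $2e^{-cd_*/T^2}=2n^{-cT^2}$.

Expanding the square gives \eqref{eq:dist}, where the error is at most $4\max_i|\langle\mu,X_i\rangle|/L+|\|\mu\|^2/L-\delta|$. We have $\|\mu\|^2\lesssim L=\sqrt2\,T^2\log n$. Hoeffding's inequality then gives $\P(|\langle\mu,X_i\rangle|>L/\sqrt T)\le2n^{-cT}$. A union bound concludes, because $T\to\infty$.
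\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mdp}]
Let $\psi(s,t)=\log\E e^{s(\xi^2-1)+t\xi}$ and $Q(s,t)=\frac12(b^2s^2+2st\,\E\xi^3+t^2)$. Then $\psi=Q+o(s^2+t^2)$ near the origin. Moreover, $0\le\psi\lesssim s^2+t^2$ for $|s|\le c_0/2$ and all $t$. For $|t|\le1$ this follows from Taylor's formula, and for $|t|>1$ from $t\xi\le c_0\xi^2/2+t^2/(2c_0)$.

Put $\theta=\log n/L=1/(\sqrt2\,T^2)$, so that $\theta^2d_*=\frac12\log n$. By independence,
\[
\log\E n^{\langle\lambda,W\rangle}=\sum_j\psi(s_j,t_j),\qquad
s_j=\frac{\theta\sigma_j^2\lambda_0}{b},\qquad t_j=\theta\sigma_j^2\sum_{l=1}^r\lambda_l\tilde x^l_j .
\]
Regularity gives $\sum_jQ(s_j,t_j)=(\|\lambda\|^2/4+o(1))\log n$ and $\sum_j(s_j^2+t_j^2)\lesssim\log n$.

If $|\tilde x_j^l|\le T$ for all $l$, then $|s_j|+|t_j|\lesssim1/T$. These indices contribute $o(\log n)$ to $\sum_j|\psi-Q|(s_j,t_j)$. For every other index,
\[
|\psi-Q|(s_j,t_j)\lesssim\theta^2\sigma_j^4\sum_l(\tilde x_j^l)^2\one_{|\tilde x_j^l|>T},
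\]
and these terms sum to $O(\eta\log n)$. This proves the first claim.

The Legendre transform of $\|\lambda\|^2/4$ is $\|z\|^2$, which has the same infimum on $\mathcal C$ and on its interior. The G\"artner--Ellis theorem gives the second claim. Both claims hold along every sequence of regular sets, so they hold uniformly.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rank}]
We may assume $\eps<\tau$. Condition on a regular point $X_i$. For $t>0$, the number $N_t$ of indices $l\ne i$ with $S_{il}\le-t$ is a sum of independent Bernoulli variables. Since $b^2+4=\kappa+3$, Lemma \ref{lem:mdp} gives
\begin{equation}\label{eq:Nt}
\E[N_t\mid X_i]=n^{1-t^2/(\kappa+3)+o(1)} .
\end{equation}
The cluster of $i$ contributes this amount, and the other cluster contributes no more.

For $t=\tau-\eps/2$ the mean is at least $kn^c$. For $t=\tau+\eps/2$ it is at most $kn^{-c}$. By the Chernoff bounds, w.h.p.\ every $i$ has $N_{\tau-\eps/2}\ge k$ and, if $\alpha>0$, $N_{\tau+\eps/2}<k$. Together with \eqref{eq:dist}, this proves (a) and (b).

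For the last claim, each $l$ has $S_{il}\le\eps/2$ with conditional probability $1-o(1)$. So at least $(1-\eps_0)n$ indices do, except with probability $e^{-cn}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:path}]
Put $p_0=n^{-a_0^2}$, $q=n^{-g_0^2}$, $\bar m=\lceil1/q\rceil$ and $\gamma=(1-a_0^2-g_0^2)/2$. For a finite set $\mathcal S\subset\R^d$ define
\[
Z_{\mathcal S}(y)=\one\{a(y)\le-a_0\}\cdot\#\{x\in\mathcal S:g(x,y)\ge g_0\}.
\]
By Lemma \ref{lem:mdp}, for a regular set of $r\le4$ points, the probability that $a(X)\le-a_0$ and $g(x,X)\ge g_0$ for all its points $x$ is $p_0q^rn^{o(1)}$.

If $\mathcal S$ is regular and has $m\le\bar m$ points, the first two moments of $Z_{\mathcal S}(X)$ are therefore both $mqp_0n^{o(1)}$. The inequality $\P(Z>0)\ge(\E Z)^2/\E Z^2$ gives
\begin{equation}\label{eq:grow}
\P(Z_{\mathcal S}(X)>0)\ge mqp_0\,n^{-o(1)} .
\end{equation}
Let $\mathcal S,\mathcal S'$ be disjoint sets of size $\bar m$ with a regular union. The first two moments of $Z_{\mathcal S}(X)Z_{\mathcal S'}(X)$ are both $p_0n^{o(1)}$, so
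\begin{equation}\label{eq:meet}
\P(Z_{\mathcal S}(X)Z_{\mathcal S'}(X)>0)\ge p_0\,n^{-o(1)} .
\end{equation}

Fix $i,j$ in the same cluster, and let $\ell=\lceil1/\gamma\rceil$. Split the rest of the cluster into $2\ell+1$ batches of size $\asymp n$. Put $\mathcal S_0=\{X_i\}$ and $m_t=\lceil n^{t\gamma}\rceil\wedge\bar m$. For $1\le t\le\ell$, let $\mathcal S_t$ consist of the first $m_t$ points $y$ of batch $t$ with $Z_{\mathcal S_{t-1}}(y)>0$.

Given a regular $\mathcal S_{t-1}$, the number of such points is binomial. By \eqref{eq:grow} its mean is at least $m_{t-1}n^{2\gamma-o(1)}$, which exceeds both $2m_t$ and $n^\gamma$. So the step fails with probability at most $\exp(-n^\gamma/8)$. Note that $m_\ell=\bar m$.

Construct $\mathcal S'_\ell$ from $X_j$ in the same way, using $\ell$ other batches. If $\mathcal S_\ell\cup\mathcal S'_\ell$ is regular, then by \eqref{eq:meet} the last batch contains a point $y$ with $Z_{\mathcal S_\ell}(y)Z_{\mathcal S'_\ell}(y)>0$, except with probability $\exp(-n^\gamma)$. This point completes the path. When the whole sample is regular, so are all these sets. Lemma \ref{lem:reg} and a union bound over $i,j$ conclude.
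\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pairs}]
(a) Let $W=(a_i,a_j,g_{ij})$ and $\nu=(-b/2,-b/2,2)$, so that $\|\nu\|^2=(\kappa+7)/2$. A $t$-close pair has $\langle\nu,W\rangle\ge t$. Apply Lemma \ref{lem:mdp} first given $X_i$, and then with $r=0$. This gives $\E[n^{\langle\lambda,W\rangle}\one_{X_i\text{ regular}}]\le n^{\|\lambda\|^2/4+o(1)}$. Markov's inequality with $\lambda=2t\nu/\|\nu\|^2$ and Lemma \ref{lem:reg} give (a).

(b) Put $a_*=bt/(\kappa+7)$ and $g_*=4t/(\kappa+7)$. Then $ba_*+2g_*=t$ and $2a_*^2+g_*^2=2t^2/(\kappa+7)<2$, so $a_*<1$. Let $\mathcal P$ consist of the pairs $i\le n/2<j$ such that $X_i$ and $X_j$ are each regular, $a_i\vee a_j\le-a_*$ and $g_{ij}\ge g_*$.

Condition on one endpoint, and suppose that it is regular and satisfies $a\le-a_*$. By Lemmas \ref{lem:reg} and \ref{lem:mdp}, the pair then lies in $\mathcal P$ with probability $n^{-a_*^2-g_*^2+o(1)}$. Hence $\E|\mathcal P|=n^{2-2a_*^2-g_*^2+o(1)}\to\infty$. Disjoint pairs are independent, so
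\[
\operatorname{Var}|\mathcal P|\le\E|\mathcal P|\,\big(1+n^{1-a_*^2-g_*^2+o(1)}\big)=o\big((\E|\mathcal P|)^2\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Note that $\alpha>\alpha_g$ is equivalent to $\tau<2$. For $\kappa\le5$, $\alpha>\alpha_c$ is equivalent to $\tau<2-b$. The same holds with the inequalities reversed. Below, $\eps>0$ is small and fixed.

\emph{Edges.} By Lemma \ref{lem:rank}(a), w.h.p.\ every edge is $(\tau-\eps)$-close. Lemma \ref{lem:pairs}(a) and Markov's inequality give the upper bound in (i).

For the lower bound, take $\mathcal P$ from Lemma \ref{lem:pairs}(b) with $t=\tau+\eps$. If $(i,j)\in\mathcal P$ is not an edge, then at least $k$ other indices $l$ satisfy $S_{il}\le-t$, or at least $k$ satisfy $S_{jl}\le-t$. Given $X_i$ and $X_j$, this has probability $o(1)$ by \eqref{eq:Nt} and Markov's inequality. So w.h.p.\ at least $\E|\mathcal P|/2$ pairs are edges. Since $\eps$ is arbitrary, (i) follows.

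\emph{Isolated vertices.} Let $a'=(2-\tau+3\eps)/b$. Suppose that $a_i\ge a'$ and $\max_{j\ne i}g_{ij}\le1+\eps$. Then $S_{ji}\ge-\tau+\eps$ for every $j$, so $i$ is isolated on the event of Lemma \ref{lem:rank}(a). Given a regular $X_i$, the condition on the $g_{ij}$ fails with probability at most $n^{1-(1+\eps)^2+o(1)}=o(1)$. The number of vertices with $a_i\ge a'$ is binomial. If its mean tends to infinity, it follows that w.h.p.\ a fraction $1-o(1)$ of these vertices is isolated.

If $\tau>2$, we can take $a'<0$, and the mean is $n-o(n)$ by Lemma \ref{lem:mdp}. If $\tau>2-b$, we can take $a'<1$, and the mean tends to infinity. If $\kappa>5$, then $0>2-b$, and the same argument applies with $\tau=0$ by the last claim of Lemma \ref{lem:rank}.

\emph{Large components.} Let $\tau<2$, so that $\alpha>0$. Let $\bar a>0$ satisfy $b\bar a<2-\tau$. Choose $0<g_0<1$ and $\eps$ with $b\bar a-2g_0\le-\tau-\eps$. Apply Lemma \ref{lem:path} with $a_0=0$ to two vertices with $a_i,a_j\le\bar a$. At each step of the path both scores are at most $-\tau-\eps$, so each step is a mutual edge by Lemma \ref{lem:rank}(b). Thus w.h.p.\ all vertices with $a_i\le\bar a$ lie in one component.

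The expected number of other vertices is $n^{1-\bar a^2+o(1)}=o(n)$. If $\tau<2-b$, we can take $\bar a>1$, and then w.h.p.\ there are none.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cos}]
By Lemmas \ref{lem:reg} and \ref{lem:mdp}, w.h.p.\ $|a_i|\le2$ and $|g_{ij}|\le2$ for all $i\ne j$. Also $L=o(d_*)$ and $d_*\le\E\|X\|^2$. So the cosine of $X_i$ and $X_j$ is $(g_{ij}+o(1))L/\E\|X\|^2$, uniformly.

Fix $\sqrt{1-\alpha}<g_1<g_0<1$. Given a regular $X_i$, the expected number of $l$ with $g_{il}\ge g_1$ is at most $kn^{-c}$. By the Chernoff bound, w.h.p.\ this number is below $k$ for every $i$. Every pair with $g_{ij}\ge g_0$ is then a mutual edge, and Lemma \ref{lem:path} with $a_0=0$ gives connectivity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
(i) The last two parts of the proof of Theorem \ref{thm:one} apply to each cluster, since $\delta_{ij}\ge0$ and $\delta_{ij}=0$ inside clusters. Thus w.h.p.\ each cluster is connected if $\tau<2-b$, and there is an isolated vertex if $\tau>2-b$.

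By Lemma \ref{lem:rank}, w.h.p.\ every mutual edge between the clusters is $(\tau+\delta-\eps)$-close, and every $(\tau+\delta+\eps)$-close pair between them is an edge. By Lemma \ref{lem:pairs}, w.h.p.\ there is no such edge if $\tau+\delta>\sqrt{\kappa+7}$, and there is one if $\tau+\delta<\sqrt{\kappa+7}$.

(ii) Since $\delta<\delta^*$ and $0<2-b<\sqrt{\kappa+3}$, some $\alpha\in(0,1)$ satisfies $2-b<\tau<\sqrt{\kappa+7}-\delta$. For $k_0=\lceil n^\alpha\rceil$, w.h.p.\ the graph has both an isolated vertex and an edge between the clusters. The first persists for all $k\le k_0$, and the second for all $k\ge k_0$.

(iii) Since $\tau<\sqrt{b^2+4}$, there are $a_0,g_0>0$ with $a_0^2+g_0^2<1$ and $ba_0+2g_0>\tau$. Each step of a path given by Lemma \ref{lem:path} has an interior endpoint $j$. Its other endpoint $i$ has $S_{ij}\le-ba_0-2g_0$, so $i\to j$ by Lemma \ref{lem:rank}(b). Hence w.h.p.\ both clusters are connected in $\Gs$.

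A relation $i\to j$ between the clusters requires $ba_j-2g_{ij}\le-(\tau+\delta-\eps)$. The expected number of such pairs is at most $n^{2-(\tau+\delta-\eps)^2/(\kappa+3)+o(1)}$, which tends to zero for small $\eps$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:F}]
Let $Y\sim N(0,I_d/d)$ and $\|x\|=u$. Then $\E e^{-dt\|Y-x\|^2}=(1+2t)^{-d/2}e^{-dtu^2/(1+2t)}$. Markov's inequality and \eqref{eq:J} give the upper bound.

By polar coordinates and Stirling's formula, the coordinates $(m,s)$ of $Y$ have density
\begin{equation}\label{eq:dens}
C_d\,s^{-2}e^{-dH(m,s)},\qquad C_d\asymp d .
\end{equation}
Take $x=ue$, and consider the rectangle $|m'-m|\le d^{-2K-2}$, $s(1-2/d)\le s'\le s(1-1/d)$. On it, for large $d$,
\[
(u-m')^2+s'^2\le(u-m)^2+(4K+1)d^{-2K-2}+s^2-s^2/d\le(u-m)^2+s^2 .
\]
Also $H(m',s')\le H(m,s)+O(1/d)$ there, and the area is at least $d^{-3K-3}$. Integrating \eqref{eq:dens} gives the lower bound.
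\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:A}]
We have $w(1+w)=2(1-\rho)$ and $(1-w)(2+w)=2\rho$. Hence, in the stated range,
\begin{equation}\label{eq:sizes}
w\asymp1-\rho^2\ge\log^{-2}n,\qquad1-w\asymp\rho,\qquad d\rho^2\asymp d\wedge\log n\ge\frac{\log n}{\log\log n}.
\end{equation}

(a) Eliminating $\rho$ gives $A=\frac d2f(w)$, where
\[
f(w)=w-w^2-\log(1+w)-\log\Big(1-\frac{w+w^2}4\Big),\qquad
f'(w)=\frac{(1+2w)(1-w)(1-2w-w^2)}{(1+w)(4-w-w^2)} .
\]
Thus $f$ increases and then decreases on $[0,1]$, and $f(0)=f(1)=0$. Moreover $f(w)\sim w/4$ at $0$ and $f(w)\sim\frac34(1-w)^2$ at $1$. So $f(w)\asymp w(1-w)^2$. This gives $A\asymp d\rho^2(1-\rho^2)$ and $B/A\asymp1/(\rho\sqrt d)\to0$. If $d\ll\log n$, then $w\sim n^{-2/d}\to0$. If $d\gg\log n$, then $1-w\sim2\rho/3$ and $\rho^2\sim2\log n/d$. The two equivalents follow.

(b) The root $w_u$ lies between $w$ and $u^2w$. Since $|u^2-1|\lesssim d^{-1/2}=o(1-w)$, we get $w_u\sim w$ and $1-w_u\sim1-w$. In particular $u^{-2}+w_u\le2$. Hence $2(1-\rho)=w_u(u^{-2}+w_u)\le2w_u$, that is, $1-w_u\le\rho$.

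By \eqref{eq:J}, the partial derivatives of $J$ with respect to $u^2$ and $D$ at the point $(u,2u^2(1-\rho))$ are $(1-w_u)/2$ and $-(1-w_u)/(2w_u)$. Therefore
\[
\frac{\mathrm dA(u)}{\mathrm d(u^2)}=\frac d2(1-w_u)(w_u+u^{-2}-1)=(1+o(1))\frac d2w(1-w)+O(\sqrt d).
\]
Integrate from $u^2=1$ to $u^2=1+\zeta\sqrt{2/d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:giant}]
Write $\|X_i\|^2=1+\zeta_i\sqrt{2/d}$. The $\zeta_i$ are i.i.d.\ and asymptotically standard normal. Fix a small $\eps'>0$ and a large $z'$. For (i) it suffices to connect all vertices with $\zeta_i\in[-z',z-\eps']$. For (ii) it suffices to show that all but $o(n)$ of the vertices with $\zeta_i\in[z+\eps',z']$ are isolated. Note that $\log d\asymp\log\log n$.

(i) Put
\[
\theta=180\,\frac{(1-\rho)\log\log n}{\rho d},\qquad\rho_0=\rho-\theta .
\]
By \eqref{eq:sizes}, $\theta\ge\log^{-5}n$ and $\theta=o(\rho)$. For $\rho_0\le t\le\rho-\theta/2$ we have
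\[
1-t^2\ge1-\rho^2+\frac{\rho\theta}2\ge(1-\rho^2)\Big(1+\frac{45\log\log n}{d}\Big).
\]
The density of the inner product on this interval is therefore at least $n^{-1}\log^{20}n$. The interval lies in $[\rho_0,(1+\rho_0)/2]$, so the probability $p$ of Lemma \ref{lem:sphere} satisfies $np\ge\frac12\log^{15}n$.

Split the norms with $\zeta\in[-z',z-\eps']$ into intervals of length between $\frac12\log^{-5}n$ and $\log^{-5}n$. The density of the norm is of order $\sqrt d$ there. So w.h.p.\ each of the corresponding shells contains at least $n\log^{-5}n+2$ points.

Condition on all the norms. For two points in the same shell or in adjacent shells, apply Lemma \ref{lem:sphere} to the directions of the other points of one of these shells. Since $(1-\rho_0)^2\gtrsim\log^{-4}n$, the failure probability is at most $2\exp(-c\log^5n)$. So w.h.p.\ all such pairs are joined by paths. It remains to check that each step is a mutual edge.

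A step has norms $u\le v\le u+2\theta$ and cosine at least $\rho-\theta$. Its squared length $D$ is thus at most $2u^2(1-\rho)+10\theta$. Use \eqref{eq:J} with $t=(1-w_u)/(2w_u)$, which is at most $\rho/(2(1-\rho))$ by Lemma \ref{lem:A}(b). We obtain
\[
dJ(v,D)\ge dJ(u,D)\ge dJ\big(u,2u^2(1-\rho)\big)-900\log\log n .
\]
By Lemmas \ref{lem:F} and \ref{lem:A}(b), both masses $U$ associated with the step satisfy
\[
\log(nU)\le A(u)+900\log\log n\le A+zB+900\log\log n+O(1).
\]
For $C\ge901$ this gives $nU\le k/2$. Also $k\ge\log^2n$, because $A+zB\ge0$ for large $n$. Lemma \ref{lem:mass} shows that the step is a mutual edge.

(ii) Since $k\ge1$ and $B=o(A)$, the hypothesis forces $A\to\infty$, so $d\rho^2(1-\rho^2)\to\infty$. By \eqref{eq:cap}, a given pair has cosine above $\rho$ with probability $o(1/n)$. Hence w.h.p.\ all but $o(n)$ vertices have cosine at most $\rho$ with every other point.

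Let $i$ be such a vertex, with $\zeta_i\in[z+\eps',z']$ and norm $u$. Put $(m,s)=(u(1-w_u),\sqrt{w_u})$. Then
\[
(u-m)^2+s^2=2u^2(1-\rho),\qquad ne^{-dH(m,s)}=e^{A(u)},\qquad m\le u\rho .
\]
Let $X_j$ be another point, with norm $v$. Then $\|X_i-X_j\|^2\ge u^2+v^2-2uv\rho$.

If $v\ge u$, this is at least $2u^2(1-\rho)$, so $U_{ij}\ge F(u,(u-m)^2+s^2)$.

If $v<u$, observe that
\[
(u^2+v^2-2uv\rho)-\big((v-m)^2+s^2\big)=2(u-v)(u\rho-m)\ge0 .
\]
Indeed, the left side is affine in $v$, has slope $-2(u\rho-m)$, and vanishes at $v=u$. So $U_{ji}\ge F(v,(v-m)^2+s^2)$.

By \eqref{eq:sizes} we have $s\ge d^{-2}$, and Lemma \ref{lem:F} applies with $K=2$. In both cases
\[
n(U_{ij}\vee U_{ji})\ge d^{-C_2}e^{A(u)}\ge d^{-C_2}e^{A+zB-O(1)}\ge k\log^2n,
\]
provided $C$ is a large enough absolute constant. By Lemma \ref{lem:mass}, $i$ is isolated.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:polylog}]
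For the first claim we may pass to subsequences. If $d>\log^2n$, use Theorem \ref{thm:one}(ii) with $\alpha=0$. Otherwise Lemma \ref{lem:A} and \eqref{eq:sizes} give $A\ge(\log n)^{1-2/(2+\eps)-o(1)}\gg\log\log n$. Theorem \ref{thm:giant}(ii) then applies for every $z$. For the second claim, $A\sim dn^{-2/d}/8\to0$ and $B\to0$, so Theorem \ref{thm:giant}(i) applies for every $z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conn}]
Put $J_0=(1-\alpha)R$, so that $k/n=e^{-d(J_0+o(1))}$. Let $\mathcal U=\{u>0:h(u)\le R\}$, a compact interval containing $1$. The function $H$ is convex and has compact sublevel sets, and $M$ is continuous. Also $M\le R$, because $J(u\wedge v,D)\le J(u,D)\le H(m,s)$ when $D=(u-m)^2+s^2$. If $(m,s)$ has norm $v$ and cosine $\chi=m/v$, then
\begin{equation}\label{eq:polar}
H(m,s)=h(v)-\tfrac12\log(1-\chi^2),\qquad(u-m)^2+s^2=(u-v)^2+2uv(1-\chi).
\end{equation}
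The function $s^{-2}e^{-2H}$ is integrable. So \eqref{eq:dens} gives, for each $\eps>0$,
\begin{equation}\label{eq:tail}
\P(H>R+\eps)\lesssim d\,e^{-(d-2)(R+\eps)}=o(1/n).
\end{equation}

\emph{Isolated vertices.} Let $\alpha<\alpha_c(R)$. Then $M(u)<J_0$ for some $u$, and by continuity we may assume $h(u)<R$. By compactness there is $\eps>0$ such that
\[
J\big(u'\wedge\sqrt{m^2+s^2},(u'-m)^2+s^2\big)<J_0-\eps\qquad\text{whenever }|u'-u|\le\eps,\ H(m,s)\le R+\eps .
\]
The expected number of points with norm within $\eps$ of $u$ tends to infinity. Given such a point, take $e$ to be its direction. By \eqref{eq:tail}, with conditional probability $1-o(1)$ all other points have $H\le R+\eps$. So w.h.p.\ some point $X_i$ has both properties. Lemma \ref{lem:F}, applied to the minimizer that defines $J$, gives $U_{ij}\vee U_{ji}\ge e^{-d(J_0-\eps+o(1))}$ for all $j$. By Lemma \ref{lem:mass}, $i$ is isolated.

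\emph{Connectivity.} Let $\alpha>\alpha_c(R)$, so that $\alpha>0$ and $M>J_0\ge0$ on $\mathcal U$. We write $u\rightsquigarrow v$ if there is a \emph{witness} $(m,s)$ of norm $v$ with
\[
H(m,s)<R,\qquad J\big(u\wedge v,(u-m)^2+s^2\big)>J_0 .
\]
In that case $v\in\mathcal U$ by \eqref{eq:polar}, and $u\rightsquigarrow v'$ for all $v'$ near $v$. Every $u\in\mathcal U$ has some $v$ with $u\rightsquigarrow v$, because $\{H<R\}$ is dense in $\{H\le R\}$.

\smallskip\noindent\underline{Claim 1:} if $u\in\mathcal U$ and $u\ge1$, then $u\rightsquigarrow v$ for some $v\le u$.

If a witness has norm $v>u$, rescale it to norm $u$. By \eqref{eq:polar} this decreases both $H$ and the distance, so $u\rightsquigarrow u$.

\smallskip\noindent\underline{Claim 2:} if $u\in\mathcal U$ and $u\le1$, then $u\rightsquigarrow v$ for some $v\in[u,1]$.

Take any witness $(m,s)$, with norm $v$ and cosine $\chi$. Put $D=(u-m)^2+s^2$ and $J_1=J(u\wedge v,D)\in(J_0,R)$. Define $D'$ by $J(u,D')=J_1$. Let $(m',s')=(u(1-w'),\sqrt{w'})$ be the corresponding minimizer. Then $H(m',s')=J_1<R$, and its norm $v'$ satisfies $v'^2\le(1-w')^2+w'\le1$. There are three cases.

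If $v'\ge u$, then $(m',s')$ is a witness for $u\rightsquigarrow v'$.

If $v'<u\le v$, then $D=D'$. The segment from $(m,s)$ to $(m',s')$ contains a point of norm $u$. By convexity of $H$ and of the distance, it is a witness for $u\rightsquigarrow u$.

Finally, let $v'<u$ and $v<u$. We have $J(v,(v-m')^2+s'^2)\le H(m',s')=J(v,D)$, and the last quantity is positive. Hence $D\le(v-m')^2+s'^2$, which reads
\[
u^2-v'^2\le2v(u\chi-m').
\]
The left side is positive, so $u\chi>m'$, and the inequality remains true with $v$ replaced by $u$. It then says that $2u^2(1-\chi)\le D'$. Also $h(u)\le h(v)$, since $v<u\le1$. By \eqref{eq:polar}, the point $(u/v)(m,s)$ is a witness for $u\rightsquigarrow u$. This proves Claim 2.

\smallskip
Claim 2 gives $1\rightsquigarrow1$. Let $\rho_0$ be the cosine of a witness. Then $J(1,2-2\rho_0)>J_0$, so $\rho_0>0$, and $-\frac12\log(1-\rho_0^2)<R$. Take $\eta_0>0$ small. By Lemmas \ref{lem:mass} and \ref{lem:F}, w.h.p.\ any two points with norms within $\eta_0$ of $1$ and cosine at least $\rho_0$ are adjacent. This shell contains at least $n/2$ points w.h.p., and the probability $p$ of Lemma \ref{lem:sphere} satisfies $np\ge n^c$. By that lemma, w.h.p.\ all points of the shell lie in one component, which we call the core.

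Call $u$ \emph{attached} if it has a neighborhood such that, w.h.p., all points with norm in that neighborhood lie in the core. The attached values form an open set containing $1$.

If $u\rightsquigarrow v$ and $v$ is attached, then $u$ is attached. To see this, choose a small disc around the witness and a small neighborhood of $u$. We can arrange that the two strict inequalities hold there with a fixed margin, and that all norms in the disc belong to the neighborhood of $v$ just mentioned. Given a point with norm near $u$, by \eqref{eq:dens} some other point has its coordinates in the disc, except with probability $\exp(-n^c)$. By Lemmas \ref{lem:mass} and \ref{lem:F} the two points are adjacent. A union bound over the points proves the assertion.

Suppose that the compact set of unattached values in $\mathcal U$ is nonempty. If it has elements below $1$, let $u$ be the largest of them. Claim 2 gives $u\rightsquigarrow v$ with $v\in(u,1]$, after a small increase of $v$ if $v=u$. Otherwise let $u>1$ be its smallest element. Claim 1 similarly gives $u\rightsquigarrow v$ with $v<u$ and $v\in\mathcal U$. In both cases $v$ is attached, and hence so is $u$, a contradiction.

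Thus every $u\in\mathcal U$ is attached, and finitely many of the corresponding neighborhoods cover $\mathcal U$. By \eqref{eq:polar} and \eqref{eq:tail}, w.h.p.\ they contain all the norms. So w.h.p.\ every point lies in the core.
\end{proof}

\end{document}
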